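# Exact Completion of Wide Binary Tag Matrices by Successive Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tag completion seeks the true tags of an image when most of them are unreported and many reported tags are wrong. We study when low rank allows this to be done exactly. We assume that the true tags form a binary matrix and are reported independently at known rates. We also assume that the number $n$ of images exceeds a fixed polynomial in the vocabulary size, the inverse signal strength, and the inverse frequency of the rarest linear pattern of tags. Under these assumptions, a polynomial-time algorithm recovers the whole matrix with high probability once a combinatorial redundancy $\Lambda$ exceeds a constant times $\log n$. No bound on coherence or condition number is needed. If $\Lambda\le 1/2$, the rank constraint does not determine the matrix among real matrices even from noise-free entries sampled at the corresponding rates. In the worst case, every estimator needs the factor $\log n$. A second algorithm needs neither the rates nor the frequency assumption. It completes most images exactly when $\Lambda$ is larger by a fixed small power of the rank, provided that the images are sampled independently and no tag applies to more than half of them.

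**Keywords:** Tag completion, exact recovery, missing/noisy tags, positive-only observations, matroid strength.

## 1 Introduction

People who tag a photograph name a few of the things it shows, and often some that it does not. No entry of the resulting tag matrix can be trusted: a zero may be an omission and a one may be noise. *Tag completion* tries to undo both kinds of error by using the dependence among tags.

Feng, Feng, Jin and Jain [10] model this dependence by low rank. For $m$ tags, $n$ images and rank $r$, they estimate the tag probabilities by nuclear norm regularized likelihood. Their analysis concerns the average error, asks for about $r\log(m+n)$ tags per image, and requires all probabilities to be bounded away from zero.¹ It leaves open the question that motivates the task. When can every missing tag be restored and every noisy tag be removed?

One obstacle is present even without noise. If a $k$-dimensional part of the column space is carried by tags that are observed fewer than $k$ times in an image, low rank cannot determine that image. We show that, up to one logarithmic factor, avoiding this obstacle is enough for a binary matrix with sufficiently many images. Our method is called tag completion by successive rounding (**TCSR**). There are three contributions.

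First, TCSR recovers the matrix exactly in polynomial time when its redundancy $\Lambda$, defined in (3), is at least $280\lceil\ln n\rceil$ (Theorem 1). This assumes independent reports with known rates, and a polynomial lower bound (8) on $n$ that excludes very rare patterns of tags. For example, suppose that the vocabulary contains $g$ disjoint sets of tags, each spanning the row space. Then it suffices to report a true tag with probability $p=O(\log n/g)$, even if each false tag is reported with probability $p/2$. There are such matrices of nearly linear rank for which this means $O(\log n)$ correct tags per image.

Second, the condition is nearly necessary. For every matrix, rank minimization over the reals needs $\Lambda>1/2$, even when it is shown noise-free zeros and ones (Theorem 3). For some families of matrices, every estimator needs $\Lambda=\Omega(\log n)$ (Theorem 4).

Third, the rates can be unknown and rare patterns can be allowed, at the price of a factor $r^{1/b}$ in $\Lambda$ for any fixed $b$ (Theorem 5). In this version the images are sampled independently, no tag applies to more than half of them, and most images, rather than all, are completed exactly.

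Section 2 discusses earlier work, Section 3 describes the model and TCSR, Section 4 proves the guarantees, and Section 5 concludes.

¹ The $\ell_1$ rate stated in [10] rests on its Lemma 1. That inequality is quadratic in the error on the left and linear on the right, so it fails for nearby matrices. We do not use it.

## 2 Related Work

**Image Tag Completion.** Wu et al. [21] search for a tag matrix that agrees with the observed tags and with visual similarity. FastTag [5] learns a linear map from an incomplete tag vector to an enriched one, and the rules in TCSR are maps of this kind. Jain and Orlitsky [13] learn any rank $r$ probability matrix in $\ell_1$ distance from nearly $r$ samples per row and column, which is optimal in the worst case up to logarithmic factors. Hsieh et al. [12] study positive-only observations, and we use the same unbiased rescaling. McRae and Davenport [18] treat Poisson counts. The bounds in [12,13,18] concern average error.

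**Low Rank Matrix Recovery.** Exact completion from noise-free entries usually assumes incoherence [4]. With coherence $\mu$, order $\mu r\log n$ entries per column of a square matrix suffice [22]. Incoherence can be avoided by sampling according to leverage scores [6], or by giving up a small fraction of the rows and columns [15]. Cai et al. [3] estimate the column space of a wide noisy matrix from its Gram matrix, under assumptions on coherence and singular values.

The closest result is that of Tran and Vu [19], who recover a bounded integer matrix exactly from noisy samples by rounding a truncated SVD. They require rank at most $\log^2 n$, and a sampling rate that grows with $r^3$, with the squared coherence and with at least six logarithmic factors. Our rate allows any rank, has one logarithmic factor, and replaces coherence by a quantity that noise-free completion also requires. Their method is much faster and covers square matrices, which ours does not.

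**Decoding and Reweighting.** Our redundancy is the weighted strength of a matroid. It governs the packing of bases [9] and the rank of random subsets [14]. Rounding reliable symbols and then treating them as known is the idea of successive cancellation [1,20], where the code is given. Diakonikolas et al. [8] solve linear systems with corrupted labels by rescaling, again with a known design. Here the subspace is unknown and may be exponentially ill conditioned. Lemma 1 adapts the determinant argument of Lewis [17] and the reweighting of Cohen et al. [7]. Refitting on a small sample that is probably error-free comes from RANSAC [11].

## 3 Tag Completion by Successive Rounding (TCSR)

We begin with the observation model and the linear rules used for decoding. We then add visual features and give the algorithm.

### 3.1 Noisy Tags and Redundancy

Let $Y\in\{0,1\}^{m\times n}$, with $Y_{ij}=1$ when tag $i$ is relevant to image $j$. We write $Y_i$ for a row, $Y_A$ for the rows in $A\subseteq[m]$, and $Y_{*j}$ for a column. The observed matrix $D\in\{0,1\}^{m\times n}$ has independent entries with

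$$\Pr[D_{ij}=1]=\begin{cases}p_i&\text{if }Y_{ij}=1,\\ q_i&\text{if }Y_{ij}=0,\end{cases}\qquad 0\le q_i<p_i\le1. \tag{1}$$

The *strength* of tag $i$ is $c_i=(p_i-q_i)^2/p_i\in(0,1]$. It equals $p_i$ when there are no false reports. Put $c(A)=\sum_{i\in A}c_i$ and $c_0=\min_i c_i$.

Define $X_{ij}=(D_{ij}-q_i)/(p_i-q_i)$ and $\Xi=X-Y$. The entries of $\Xi$ are independent and satisfy

$$\mathbb E\,\Xi_{ij}=0,\qquad \mathbb E\,\Xi_{ij}^2\le 1/c_i,\qquad |\Xi_{ij}|\le 1/c_i. \tag{2}$$

For now let $Z_A=Y_A$. Set $\rho(A)=\operatorname{rank}Z_A$ and $r=\rho([m])$, and assume $r\ge1$. The *redundancy* of a set $S$ of tags is

$$\Lambda(S)=\min_{A\subseteq S:\ \rho(A)<\rho(S)}\frac{c(S\setminus A)}{\rho(S)-\rho(A)}, \tag{3}$$

where an empty minimum is $\infty$. We write $\Lambda=\Lambda([m])$. It is the least total strength that must be deleted per unit of rank lost.

On the image side, let $\gamma$ be the smallest fraction of nonzero entries in a nonzero vector of the row space of $Z_{[m]}$. Some restriction on $\gamma$ is needed to recover every image, since changing one entry of $Y$ changes the rank by at most one and affects only one observation.

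For $\tau>0$, let

$$\mathcal W(\tau)=\Big\{w\in\mathbb R^m:\ \sum_l w_l^2/c_l\le\tau,\ \ |w_l|\le\tau c_l\text{ for all }l\Big\}.$$

Let $I$ and $R$ be disjoint sets of tags. A *$\tau$-rule* for $i\in R$ over $(I,R)$ is a pair $(a,w)$, with $w\in\mathcal W(\tau)$ supported on $R$, such that

$$Y_i=a^\top Z_I+w^\top Y. \tag{4}$$

Suppose that the tags in $I$ are already known for image $j$. To *apply* the rule, we round $a^\top (Z_I)_{*j}+w^\top X_{*j}$ to the nearer of 0 and 1. This number equals $Y_{ij}+w^\top\Xi_{*j}$. The vector $a$ multiplies exact values, so its size does not matter.

### 3.2 Incorporating Visual Features

Let $F\in\mathbb Q^{d\times n}$ hold the visual features of the images. We treat its rows as tags that are known from the start. That is, we let $Z_A$ be $F$ stacked on $Y_A$, and we define $\rho$, $r$, $\Lambda$, $\gamma$ and the rules from these matrices. Linear patterns that the features already determine then need no observed tags. Taking $d=0$ gives the model without features.

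### 3.3 Implementation

Rules fitted to noisy data make occasional mistakes, and a later rule with a large vector $a$ can magnify them enormously. Each round of TCSR therefore uses such a fit only to find exact identities of the form (4), and then discards it.

The input is $D$, $F$, the rates, and a failure probability $\delta\in(0,1)$, all rational. Neither $r$ nor $\gamma$ is needed. Set

$$\begin{gathered}L=\lfloor\log_2m\rfloor+2,\qquad N=\Big\lfloor\frac n{2L}\Big\rfloor,\qquad \beta=\frac\delta{16L},\\ \tau=\frac1{70\lceil\ln n\rceil},\qquad \eta=\frac{6m}{c_0\beta\lfloor\sqrt N\rfloor},\qquad K=\Big\lfloor\frac\beta{506m\eta}\Big\rfloor.\end{gathered} \tag{5}$$

Use a uniformly random permutation to split the images into two halves, each containing $L$ disjoint *batches* of $N$ images. In each batch, independently choose a uniformly random *pilot set* of $K$ images.

A *run* on one half starts with $I=\emptyset$ and performs one round for each of its batches. For a batch $B$ with pilot set $P$, the round has three steps.

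**Step 1: Decoding.** Apply the stored rules to $B$ in the order of their creation. Use the results, together with $F$, as the values of $Z_I$ on $B$.

**Step 2: Screening.** Let $R=[m]\setminus I$, and restrict $X$ to $R\times B$. Let $\Pi$ be the orthogonal projection of $\mathbb R^B$ onto the row space of $Z_I$ on $B$. Define

$$G_{kl}=\sum_{j\in B}X_{kj}X_{lj}\ \ (k\ne l),\qquad G_{kk}=\sum_{j\in B}X_{kj},\qquad \hat\Gamma=\frac1N\big(G-X\Pi X^\top\big).$$

For each $i\in R$, solve

$$\min_{w\in\mathbb R^R:\ |w_l|\le\tau c_l}\ \ \frac1\tau\sum_l\frac{w_l^2}{c_l}+\frac1{4\eta^2}\big\|\hat\Gamma(e_i-w)\big\|_2^2, \tag{6}$$

where $e_i$ is the $i$th coordinate vector. Let $T$ be the set of tags with optimal value at most 2. For $i\in T$ with minimizer $w$, obtain *provisional values* of $Y_i$ on $B$ by rounding the entries of

$$\tilde Y_i=w^\top X+(e_i-w)^\top X\Pi. \tag{7}$$

**Step 3: Refitting.** For each $i\in T$, minimize $\sum_l w_l^2/c_l$ over pairs $(a,w)$ such that $w$ is supported on $T$, $|w_l|\le\tau c_l$, and (4) holds on $P$ for the decoded and provisional values. If this problem is feasible with minimum at most $\tau$, store a minimizer as the rule for $i$. Finally, add to $I$ all tags that received a rule.

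TCSR performs a run on each half and applies its rules to the other half. It returns the rows of the tags that received a rule in both runs.

Each optimization is a convex quadratic program with rational data, so it can be solved exactly in polynomial time [16]. Decoded values are rounded to bits, so the size of the numbers does not grow from round to round. Hence TCSR runs in polynomial time.

## 4 Theoretical Guarantee of TCSR

Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $Y$ be a binary matrix observed through (1) with known rational rates, let $F$ be a rational feature matrix, and suppose that*

$$n\ \ge\ C\,\frac{m^4L^5\big(r+\ln(L/\delta)\big)^2}{\gamma^2c_0^2\delta^4}. \tag{8}$$

*With probability at least $1-\delta$, every row returned by TCSR is exactly correct, and the returned tags include every set $S$ with $\Lambda(S)\ge280\lceil\ln n\rceil$. In particular, on this event TCSR returns $Y$ if $\Lambda\ge280\lceil\ln n\rceil$.*

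Condition (8) concerns the size of the collection, while $\Lambda$ concerns how much is observed about each image. Neither involves singular values or singular vectors. When $\Lambda$ is too small, TCSR still recovers the redundant parts of the vocabulary.

For $C$ large enough, (5) and (8) give

$$\frac{2r+8\ln(1/\beta)}{\gamma}\le K\le\sqrt N,\qquad \eta\ge\frac2n,\qquad n\ge\frac{8m}\delta. \tag{9}$$

The proof uses three lemmas. The first shows that most tags have a rule, however coherent the matrix is.

**Lemma 1.** *Let $I$ and $R$ be disjoint, let $k=\rho(I\cup R)-\rho(I)$, and let $\tau>0$ be arbitrary. The tags of $R$ that have no $\tau$-rule over $(I,R)$ have total strength at most $k/\tau$.*

*Proof.* If $k=0$, every tag of $R$ has a rule with $w=0$. Otherwise, represent the rows $Y_l$, $l\in R$, modulo the row space of $Z_I$ by vectors $u_l$ spanning $\mathbb R^k$. Then (4) holds for some $a$ exactly when $u_i=\sum_l w_lu_l$.

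Let $\phi(t)=t$ for $t\le\tau$ and $\phi(t)=2\sqrt{\tau t}-\tau$ for $t\ge\tau$. This function is continuously differentiable. On positive definite matrices, consider

$$\Phi(H)=\ln\det H-\sum_{l\in R}c_l\,\phi(u_l^\top Hu_l).$$

Since the $u_l$ span, $\max_l u_l^\top Hu_l$ is at least a fixed positive multiple of the largest eigenvalue of $H$. As $\phi$ grows like a square root, $\Phi\to-\infty$ when that eigenvalue tends to infinity. Also, $\Phi\to-\infty$ when $H$ stays bounded and approaches a singular matrix. So $\Phi$ has a maximizer $H$.

Put $t_l=u_l^\top Hu_l$ and $s_l=\phi'(t_l)$. Then $0<s_l\le1$ and $s_l\sqrt{t_l}\le\sqrt\tau$. Stationarity gives

$$H^{-1}=\sum_l c_ls_lu_lu_l^\top,\qquad\text{and hence}\qquad \sum_l c_ls_lt_l=k. \tag{10}$$

If $t_l>\tau$, then $s_lt_l=\sqrt{\tau t_l}>\tau$. These tags therefore have total strength at most $k/\tau$.

Now let $t_i\le\tau$, and set $w_l=c_ls_l\,u_l^\top Hu_i$. By (10), $\sum_l w_lu_l=u_i$, and

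$$\sum_l\frac{w_l^2}{c_l}\le\sum_l c_ls_l(u_l^\top Hu_i)^2=t_i\le\tau.$$

By Cauchy–Schwarz, $|w_l|/c_l\le s_l\sqrt{t_lt_i}\le\tau$. Thus $i$ has a $\tau$-rule. ∎

**Lemma 2.** *For any $\tau>0$, any fixed $w\in\mathcal W(\tau)$ and any image $j$,*
$$\Pr\big[|w^\top\Xi_{*j}|\ge1/4\big]\le2e^{-1/(35\tau)}.$$

*Proof.* By (2), the summands are independent and centered, are bounded by $\tau$, and have total variance at most $\tau$. Bernstein's inequality gives the exponent $\frac{1/16}{2(\tau+\tau/12)}\ge\frac1{35\tau}$. ∎

**Lemma 3.** *Assume (9). With probability at least $1-\beta$, a uniformly random set of $K$ columns of $Z_{[m]}$ has rank $r$. In that case, every linear relation among the rows that holds on these columns holds on all columns.*

*Proof.* Draw the columns one at a time. While their rank is below $r$, some nonzero vector of the row space vanishes on all columns drawn so far. It is nonzero on at least $\gamma n$ other columns, and drawing any of these raises the rank. The failure probability is therefore at most
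$$\Pr[\operatorname{Bin}(K,\gamma)<r]\le e^{-\gamma K/8}\le\beta,$$
by the Chernoff bound and (9). The last claim holds because the drawn columns span all the others. ∎

The main step is to show that screening finds every tag that has a rule, and is nearly correct on every tag that it selects.

**Theorem 2.** *Assume (9). Fix $I$ and a batch $B$, and give Step 2 the true values of $Z_I$ on $B$. With probability at least $1-2\beta$ over the observations in $B$:*

*(i) $T$ contains every tag that has a $\tau$-rule over $(I,[m]\setminus I)$;*

*(ii) at most $506m\eta N$ images of $B$ receive any wrong provisional value.*

*Proof.* Restrict $X$, $Y$ and $\Xi$ to $R\times B$, and let $\Gamma=Y(\mathrm{Id}-\Pi)Y^\top/N$. Then

$$N(\hat\Gamma-\Gamma)=(G-YY^\top)-\Xi\Pi Y^\top-Y\Pi\Xi^\top-\Xi\Pi\Xi^\top.$$

Since $Y_{kj}^2=Y_{kj}$, every entry of $G-YY^\top$ is a sum of $N$ independent centered terms. Each term has variance at most $(1+1/c_0)^2\le4/c_0^2$. For any fixed matrix $A$, (2) also gives $\mathbb E\|\Xi A\|_F^2\le(m/c_0)\|A\|_F^2$. Therefore

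$$\mathbb E\|G-YY^\top\|_F\le\frac{2m\sqrt N}{c_0},\qquad \mathbb E\|\Xi\Pi Y^\top\|_F\le\frac{m\sqrt N}{c_0},\qquad \mathbb E\|\Xi\Pi\|_F^2\le\frac{mr}{c_0}\le\frac{m\sqrt N}{c_0}.$$

As $\|\Xi\Pi\Xi^\top\|_F\le\|\Xi\Pi\|_F^2$, the left side of

$$\|\hat\Gamma-\Gamma\|_F+\frac1N\|\Xi\Pi\|_F^2\le\eta \tag{11}$$

has expectation at most $6m/(c_0\sqrt N)\le\beta\eta$. By Markov's inequality, (11) holds with probability at least $1-\beta$.

The minimizers of (6) depend on the noise, so we also need the uniform bound

$$\#\{j\in B:\ |w^\top\Xi_{*j}|\ge1/3\}\le2\eta N\quad\text{for all }w\in\mathcal W(2\tau)\text{ supported on }R. \tag{12}$$

Round each coordinate of $w$ toward zero to a multiple of $c_0/(12m)$. The resulting vector $w'$ lies in $\mathcal W(2\tau)$, and $|(w-w')^\top\Xi_{*j}|\le1/12$. There are at most $(25m/c_0)^m$ such vectors. For each of them, the events $|w'^\top\Xi_{*j}|\ge1/4$ are independent over $j$, and each has probability at most $2/n\le\eta$ by Lemma 2. By Hoeffding's inequality, (12) fails with probability at most

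$$(25m/c_0)^m e^{-2N\eta^2}\le\exp\Big(\frac{25m^2}{c_0}-\frac{72m^2}{c_0^2\beta^2}\Big)\le\beta.$$

Assume from now on that (11) and (12) hold. Every $w\in\mathcal W(2\tau)$ has $\|w\|_2^2\le2\tau\le1$, so $v=e_i-w$ satisfies $\|v\|_2\le2$.

If $(a,w)$ is a $\tau$-rule for $i$, then $v^\top Y(\mathrm{Id}-\Pi)=0$. Hence $\Gamma v=0$ and $\|\hat\Gamma v\|_2\le2\eta$. Both terms of (6) are then at most 1, which proves (i).

For (ii), let $i\in T$ have minimizer $w$. Then $w\in\mathcal W(2\tau)$ and $\|\hat\Gamma v\|_2\le2\sqrt2\,\eta$, so
$$v^\top\Gamma v\le\|v\|_2\|\hat\Gamma v\|_2+\eta\|v\|_2^2\le10\eta.$$
By (7),

$$\tilde Y_i-Y_i=w^\top\Xi+\big[v^\top\Xi\Pi-v^\top Y(\mathrm{Id}-\Pi)\big].$$

The two vectors in the bracket are orthogonal. The bracket therefore has squared norm at most $4\eta N+10\eta N$, and at most $36\cdot14\,\eta N=504\eta N$ of its entries have absolute value $1/6$ or more. A rounding error requires such an entry or an image counted in (12). Thus row $i$ has at most $506\eta N$ errors. Summing over $T$ proves (ii). ∎

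*Proof of Theorem 1.* We first bound the probability of the bad events.

A stored rule is applied only to images in later batches or in the other half. Its vector $w\in\mathcal W(\tau)$ is independent of their noise. There are at most $2mn$ applications. By Lemma 2, all of them satisfy $|w^\top\Xi_{*j}|<1/4$, except with probability $2mn\cdot2/n^2\le\delta/2$.

Now consider one of the $2L$ rounds. Given the batches, the current set $I$ depends only on earlier rounds. Imagine running Step 2 with this $I$ and the true $Z_I$. There are three ways to fail.

- The conclusion of Theorem 2 is false. This has probability at most $2\beta$.
- The conclusion holds, but $P$ contains an image with a wrong provisional value. Step 2 does not use $P$, so this has probability at most $506m\eta K\le\beta$.
- The columns in $P$ have rank below $r$. Unconditionally, $P$ is a uniformly random $K$-subset of the images, so this has probability at most $\beta$ by Lemma 3.

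The total failure probability is at most $\delta/2+2L\cdot4\beta=\delta$. Assume that no failure occurs.

We show by induction over the rounds that every stored rule satisfies (4) on all $n$ images. If the earlier rules do, Step 1 returns the true $Z_I$. Step 2 then coincides with the imagined one, and all provisional values on $P$ are correct. By Lemma 3, an identity (4) holds on $P$ if and only if it holds on all images. So Step 3 stores a true rule for exactly those tags that have a $\tau$-rule over $(I,T)$. This completes the induction, and shows that every returned entry is correct.

It remains to show progress. Let $\Lambda(S)\ge280\lceil\ln n\rceil=4/\tau$. In either run, let $I_t$ be the set $I$ after $t$ rounds, and put
$$R_t=S\setminus I_t,\qquad k_t=\rho(I_t\cup S)-\rho(I_t).$$
Submodularity of rank and (3) give

$$k_t\le\rho(S)-\rho(S\cap I_t)\le\frac\tau4\,c(R_t). \tag{13}$$

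Let $T$ be the set screened in round $t+1$. Lemma 1 for $(I_t,R_t)$, together with Theorem 2(i), gives $c(R_t\setminus T)\le k_t/\tau$. Lemma 1 for $(I_t,R_t\cap T)$ shows that the tags of $R_t\cap T$ rejected in Step 3 also have total strength at most $k_t/\tau$. Hence $c(R_{t+1})\le2k_t/\tau$, and (13) gives $k_{t+1}\le k_t/2$.

Since $k_0\le m$, the integer $k_{L-1}$ is zero. Then $c(R_L)=0$, which means $S\subseteq I_L$. ∎

### 4.1 Impact of Redundancy on the Number of Observed Tags

The next theorem compares Theorem 1 with completion from noise-free entries, with no limit on running time.

**Theorem 3.** *Suppose that each entry $Y_{ij}$, whether zero or one, is revealed without error with probability $c_i$, independently. If $\Lambda\le1/2$, then with probability at least $1-2^{-n}$ there is a real matrix $Y'\ne Y$ that agrees with all revealed entries and, stacked with $F$, has rank at most $r$.*

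*Proof.* Choose $A$ with $k=r-\rho(A)\ge1$ and $c([m]\setminus A)\le k/2$. The vectors in the column space of $Z_{[m]}$ that vanish on the rows of $Z_A$ form a space of dimension $k$. By Markov's inequality, each image independently has fewer than $k$ revealed entries outside $A$ with probability at least $1/2$. For such an image, some nonzero vector of this space vanishes on all its revealed entries. Adding this vector to that column gives $Y'$. ∎

Redundancy scales linearly with the strengths. Hence, under (8), TCSR succeeds whenever rank minimization on noise-free entries, revealed at rates $c_i/(560\lceil\ln n\rceil)$, identifies $Y$ uniquely with probability above $2^{-n}$.

Theorem 3 does not prevent other methods from doing better on particular binary matrices. The next bound applies to all methods.

**Theorem 4.** *Let all tags have rates $q<p\le1/2$ and strength $c$. Let $r,g\ge1$ be integers, and let $n$ be a multiple of $2r$ with $cg\le\frac14\ln n$. There is a family of binary $rg\times n$ matrices without features, all with rank $r$, $\gamma\ge1/(2r)$ and $\Lambda=cg$, such that every estimator recovers some member with probability at most $e^{-\sqrt n/8}$.*

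*Proof.* Divide the tags into $r$ groups of $g$ identical rows. For each group, reserve $n/(2r)$ images that have this group and no other. This gives the stated rank, $\gamma$ and $\Lambda$. On the remaining $n/2$ images, let independent fair bits decide which groups are present.

The Hellinger affinity $\kappa=\sqrt{pq}+\sqrt{(1-p)(1-q)}$ of one observation satisfies
$$1-\kappa\le\frac12\Big(\frac{(p-q)^2}{p}+\frac{(p-q)^2}{2}\Big)\le\frac58c.$$
As $c\le1/2$, we get $\kappa\ge e^{-c}$. Each bit is seen through its own $g$ observations. By Le Cam's inequality, its Bayes error is at least $\kappa^{2g}/4\ge1/(4\sqrt n)$. The posterior is a product over the bits, so the average probability of recovering them all is at most $(1-1/(4\sqrt n))^{rn/2}\le e^{-\sqrt n/8}$. ∎

To count tags, suppose that there are no features and that all tags share rates with $q\le p/2$. Then $c\ge p/4$ and $\Lambda=c\lambda$, where
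$$\lambda=\min_{A:\ \rho(A)<r}\frac{m-|A|}{r-\rho(A)}.$$
By Edmonds' base packing theorem [9], $\lfloor\lambda\rfloor$ is the largest number of disjoint sets of tags that each span the row space.

Let $\mu r/m$ be the largest diagonal entry of the projection onto the column space, so that $\mu$ is the usual coherence. The vectors of that space that vanish on $A$ form a subspace of dimension $r-\rho(A)$. The projection onto this subspace has diagonal entries equal to zero on $A$ and at most $\mu r/m$ elsewhere. Taking its trace gives $\lambda\ge m/(\mu r)$.

Under (8), the rate $p=1120\lceil\ln n\rceil/\lambda$ suffices, provided that it is at most 1. An image with $s$ relevant tags then shows on average

$$ps=O\Big(\frac s\lambda\log n\Big)\le O\Big(\frac sm\,\mu r\log n\Big) \tag{14}$$

correct tags. For sparse tag vectors this can be far below $r$. At $q=p/2$, false tags make up a fraction $(m-s)/(m+s)$ of the expected reports.

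The first bound in (14) can be much smaller than the second. Take $r\ge g$ equally frequent topics, with $r$ even, $g$ tags per topic and one topic per image. Add one general tag that applies to half of the topics. Its diagonal entry in the projection is $r/(r+2g)\ge1/3$, so a rate of order $(\mu r/m)\log n$ is vacuous. Yet $\lambda\ge g$, $s\le g+1$ and $\gamma=1/r$. If $g\ge1120\lceil\ln n\rceil$, then $O(\log n)$ correct tags per image and polynomially many images suffice, at rank $(m-1)/g$.

### 4.2 Impact of Unknown Rates and Rare Patterns

Here there are no features. Each image is an independent draw $y$ from an arbitrary distribution on the columns of $Y$, and its observed tags $d$ follow (1) with fresh noise. The symbol $c_0$ now denotes a given lower bound on the strengths. The rates $p_i$ and $q_i$ are unknown, and nothing is assumed about $\gamma$.

**Theorem 5.** *For each integer $b\ge1$ there are a constant $C_b$ and an algorithm with the following property. Let $\varepsilon\in(0,1)$ and $M=2m/(c_0\varepsilon)$. Suppose that $\Pr[y_i=1]\le1/2$ for every tag, and that $\Lambda\ge C_b\,r^{1/b}\ln M$. Using at most $M^{C_b}$ noisily tagged images and time $M^{C_b}$, the algorithm recovers the entire tag vector of a fresh image from its observed tags, with overall probability at least $1-\varepsilon$.*

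We use the following theorem of Blum, Frieze, Kannan and Vempala [2]. Let examples come from any distribution on $\{0,1\}^k$ and be labeled by a halfspace, with each label flipped independently at a common rate of at most $1/2-\zeta$. In time polynomial in $k$, $1/\zeta$ and $1/\alpha$, one can find, with probability at least $1-\alpha$, an efficiently computable classifier whose error relative to the halfspace is at most $\alpha$.

*Proof.* Deleting each observed tag with probability $1/2$ halves the rates, the strengths and $\Lambda$. After halving $c_0$ and adjusting $C_b$, we may thus assume $p_i\le1/2$. Note that $p_i-q_i\ge c_i\ge c_0$.

Put $\varepsilon_{b+1}=\varepsilon/2$. For $t=b,\dots,0$, define
$$\alpha_t=\frac{c_0\varepsilon_{t+1}}{16m},\qquad \varepsilon_t=\frac{\alpha_t}{5N_t},$$
where $N_t\ge1$ is the sample size of the above learner for $k=2m$, $\zeta=c_0/4$ and $\alpha=\alpha_t$. For fixed $b$, all $1/\varepsilon_t$ are polynomial in $M$.

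In this proof let $\tau=1/(35\ln(1/\varepsilon_0))$. For $C_b$ large enough, $\tau\Lambda\ge2r^{1/b}$. Let $I_0=\emptyset$, and obtain $I_{t+1}$ from $I_t$ by adding all tags that have a $\tau$-rule over $(I_t,[m]\setminus I_t)$. These sets are used only in the analysis. Lemma 1 and (3) give
$$r-\rho(I_{t+1})\le\frac{c([m]\setminus I_{t+1})}{\Lambda}\le\frac{r-\rho(I_t)}{\tau\Lambda}.$$
So $\rho(I_b)=r$, and hence $I_{b+1}=[m]$.

We construct maps $f_t:\{0,1\}^m\to\{0,1\}^m$ such that $f_t(d)$ agrees with $y$ on $I_t$, except with probability $\varepsilon_t$. Start with $f_0=0$. Given $f_t$ and a tag $i$, let $d^{(i)}$ be $d$ with coordinate $i$ set to zero, and put
$$z=\big(d^{(i)},f_t(d^{(i)})\big).$$
Given $y$, the vector $z$ is independent of $d_i$. Since $d_i=0$ with conditional probability at least $1/2$, the vector $f_t(d^{(i)})$ is wrong on $I_t$ with probability at most $2\varepsilon_t$.

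If $i\in I_{t+1}$, then $y_i$ equals a halfspace function of $z$, except with probability $4\varepsilon_t$. For $i\in I_t$, use the $i$th coordinate of $f_t(d^{(i)})$. Otherwise, apply the rule for $i$ to the values from $f_t(d^{(i)})$, omitting the term with weight $w_i$. The omission causes a bias of at most $\tau<1/4$. By Lemma 2, the remaining noise is below $1/4$ in absolute value, except with probability $2\varepsilon_0\le2\varepsilon_t$.

For every tag $i$ and every multiple $\theta$ of $\varepsilon_t$ in $[0,1]$, run the learner, with its time bound enforced, on $N_t$ fresh examples $(z,\sigma)$. Here $\sigma$ is a random bit equal to 1 with probability $(1+d_i-\theta)/2$.

If $\theta=(p_i+q_i)/2$, then $\sigma$ is $y_i$ flipped with probability $1/2-(p_i-q_i)/4$, independently of $(y,z)$. So for $i\in I_{t+1}$ and the nearest grid value of $\theta$, each example is within total variation distance $5\varepsilon_t$ of one that meets the learner's assumptions. With probability at least $1-2\alpha_t$, one of the candidate classifiers therefore predicts $y_i$ with error at most $\alpha_t+4\varepsilon_t\le2\alpha_t$.

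To choose among the candidates $h$, use the observable score
$$\operatorname{Cov}(h(z),d_i)-\frac{c_0}4\mathbb E\,h(z)=\mathbb E[h(z)\psi],\qquad \psi=(p_i-q_i)(y_i-\mathbb E y_i)-\frac{c_0}4.$$
Since $\mathbb E y_i\le1/2$, we have $\psi\in[c_0/4,1]$ when $y_i=1$, and $\psi\in[-1,-c_0/4]$ when $y_i=0$. Thus $\mathbb E[y_i\psi]-\mathbb E[h(z)\psi]$ lies between $c_0/4$ times the error of $h$ and the error itself.

Polynomially many fresh images estimate all scores for tag $i$ to within $\alpha_t$, with probability at least $1-\alpha_t$. For $i\in I_{t+1}$, the candidate with the best estimated score then has error at most $16\alpha_t/c_0=\varepsilon_{t+1}/m$. Use the selected $h(z)$ as coordinate $i$ of $f_{t+1}(d)$. A union bound over $I_{t+1}$ gives the required accuracy.

The construction fails with probability at most $\sum_t3m\alpha_t<\varepsilon/2$. Otherwise $f_{b+1}(d)=y$, except with probability $\varepsilon/2$. One evaluation of $f_{t+1}$ uses $m$ evaluations of $f_t$, so the total time is polynomial in $M$ for fixed $b$. ∎

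## 5 Conclusions

For a binary tag matrix that satisfies (8) and is observed independently at known rates, missing and noisy tags can be corrected exactly in polynomial time. The required signal strength is within one logarithmic factor of the sampling rate that rank minimization needs with noise-free entries. The method relies on reweighting to make most tags predictable, and on exact refitting to keep errors from passing between rounds.

The results are theoretical. The polynomial in (8) is large, the constants are not optimized, and the linear dependencies among tags must hold exactly. It remains open whether the factor $r^{1/b}$ can be removed from Theorem 5, how far (8) can be reduced, and what is possible when the reporting rates vary between images in an unknown way.
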